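# A Short Efficiency Proof for the Simulation of Subexponential Compound Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blanchet and Li proposed a state-dependent importance sampler for the tail of $S_M=Z_1+\dots+Z_M$, where the $Z_i$'s are i.i.d. and subexponential and the independent count $M$ satisfies $\limsup_j \mathbb P(M\ge j+1)/\mathbb P(M\ge j)<1$. Their main theorem bounds an exponential moment of the running time and asserts strong efficiency. We derive it from a comparison with a geometric random variable and a pathwise bound on the estimator. No Lyapunov function, martingale or asymptotic formula for $S_M$ is used.

For non-negative increments we obtain the theorem exactly as stated. For increments of both signs we prove it with two amendments, and show that it is false without them. The estimator must be multiplied by an indicator, and the running-time bound needs one more condition on the sampler's shift parameter, which all large shifts satisfy.

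## 1 Introduction

Consider i.i.d. real random variables $Z,Z_1,Z_2,\dots$ and an independent count $M\in\{0,1,\dots\}$. The compound sum $S_M=Z_1+\dots+Z_M$ models total claims in insurance and, for geometric $M$, stationary waiting times in the M/G/1 queue. We are interested in simulating
$$u(b)=\mathbb P(S_M>b)$$
for large $b$. An unbiased estimator is *strongly efficient* if its second moment is at most a constant times the square of its mean, uniformly in $b$.

The first efficient methods for heavy tails used conditional Monte Carlo (Asmussen and Binswanger (1997), Asmussen and Kroese (2006)) or importance sampling (Juneja and Shahabuddin (2002), Dupuis, Leder and Wang (2007)). Their guarantees concern particular families of tails. Theorem 2 of Blanchet and Li (2008), a paper we call BL, treats all subexponential tails. Our numbering and comments refer to the January 2008 manuscript, which we have not compared with the journal version. Gudmundsson and Hult (2012) give a very short efficiency proof for subexponential sums, but it concerns a different object, a stationary Markov chain estimator of the reciprocal probability.

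The only proof of BL's theorem that we know is the original one, which follows the Lyapunov method of Blanchet and Glynn (2008). It uses a martingale representation of harmonic functions, a general Lyapunov theorem, a drift criterion for Markov chains, a further supermartingale for the running time, and the asymptotics of $u(b)$.

We replace all of these by three observations.

1. Each step of the sampler crosses $b$ with probability bounded below, so the running time $T$ is dominated by a geometric variable.
2. On every path, the estimator is at most a constant times $\mathbb P(Z>b)(1+\delta)^T$, with $\delta$ small.
3. The first increment alone shows that $u(b)$ is at least a constant times $\mathbb P(Z>b)$.

Strong efficiency follows by squaring the second bound. The argument also shows that, for a large enough shift, the estimator never exceeds a fixed multiple of $u(b)$.

Several ingredients are not ours. The sampler, Condition 1 and the argument that it can be met come from BL. So do the inequality $\lambda_j(1+\mu_{j+1})\le\mu_j$ and, for $Z\ge0$, the one-step crossing estimate, which BL use to check their Lyapunov inequality. Our regrouping of the likelihood ratio appears in the proof of Theorem 5 of Blanchet and Glynn (2008). The geometric comparison is a textbook device (Williams (1991), Section 10.11). Pathwise bounds on likelihood ratios were studied for regularly varying walks by Hult and Svensson (2009) and Dieker and Lagos (2017). Our contribution is to show that these elementary pieces suffice, and to settle the case of signed increments.

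Section 2 describes the change-of-measure, and Section 3 specifies the sampler. The theorem is proved in Section 4. Section 5 gives the algorithm and two counterexamples for signed increments, which play no role in the proof.

## 2 First-passage change-of-measure

Write $\overline F(y)=\mathbb P(Z>y)$ and $\overline F_M(j)=\mathbb P(M\ge j)$, and suppose that both are always positive. Fix $k\ge0$ and $x\le b$, and run the walk $S_{j+1}=S_j+Z_{j+1}$ from $S_k=x$. Put
$$T=\inf\{n\ge k:S_n>b\},\qquad u_k(x)=\mathbb P(M\ge k,\ S_M>b),$$
so that $u(b)=u_0(0)$. (If $x>b$, then $T=k$ and the estimator below is a constant.)

Given bounded positive functions $v_j$, let $w_j(s)=\mathbb E\,v_{j+1}(s+Z)$. Under the sampling measure $\mathbb Q$, the increments up to time $T$ have the law
$$\mathbb Q(Z_{j+1}\in dz\mid S_j=s)=\frac{v_{j+1}(s+z)}{w_j(s)}\,\mathbb P(Z\in dz).\tag{1}$$
The estimator of BL is
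$$L=\overline F_M(T)\prod_{j=k}^{T-1}\frac{w_j(S_j)}{v_{j+1}(S_{j+1})},\tag{2}$$
with $L=0$ if $T=\infty$.

A walk with negative increments can fall back below $b$ after time $T$. To account for this, draw $N$ from the law of $M$ given $M\ge T$, extend the walk to time $N$ with increments from the original law, and set $J=I(S_N>b)$. If $Z\ge0$, then $J=1$ and this step can be ignored.

**Lemma 1** *For every measurable function $g\ge0$ of the path stopped at $T$,*
$$\mathbb E^{\mathbb Q}[Lg]=\mathbb E[\overline F_M(T)\,g;\ T<\infty].\tag{3}$$
*Moreover, with $\gamma_k=\mathbb E[\mathbb P(Z\ge0)^{M-k-1};\,M>k]>0$,*
$$\mathbb E^{\mathbb Q}L=\mathbb P(T\le M)\ \ge\ \mathbb E^{\mathbb Q}[LJ]=u_k(x)\ \ge\ \gamma_k\overline F(b-x).\tag{4}$$

**Proof.** On $\{T=n\}$, the product in (2) is the likelihood ratio of $(S_k,\dots,S_n)$. Summing over $n$ gives (3). Since $M$ is independent of the walk, taking $g=1$ gives $\mathbb P(T\le M)$. Taking for $g$ the conditional mean of $J$ gives $\mathbb P(T\le M,\,S_M>b)=u_k(x)$. Finally, $S_M>b$ whenever $M>k$, the first increment exceeds $b-x$, and the other $M-k-1$ increments are non-negative. ■

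## 3 State-dependent sampler

From now on $Z$ is subexponential. Here $Z'$ is an independent copy of $Z$, and $Z_+=\max(Z,0)$.

**Definition 1** *$Z$ is subexponential if $\mathbb P(Z_++Z'_+>y)\sim2\overline F(y)$ as $y\nearrow\infty$.*

**Assumption 1** *The ratios $\lambda_j=\overline F_M(j+1)/\overline F_M(j)$ satisfy $\lambda_j\le\lambda<1$ for all $j\ge j_0$, for some $\lambda$ and $j_0$.*

Define
$$\mu_j=1+\lambda_j+\lambda_j\lambda_{j+1}+\dots=1+\lambda_j\mu_{j+1}.$$
Then $1\le\mu_j\le j_0+1/(1-\lambda)$. Fix a finite $\mu^*\ge\sup_j\mu_j$ and set
$$\varepsilon=\frac1{6(1+\mu^*)}\le\frac1{12},\qquad \delta^*=2\log(1+\varepsilon).$$
For a shift $a>0$, the sampler of BL is (1) with
$$v_j(s)=\min\{\mu_j\overline F(y),\,1\},\qquad y=b-s+a.$$
We keep this meaning of $y$ throughout. Note that $y\ge a$ when $s\le b$.

**Condition 1** *For some $\delta\in(0,\varepsilon]$, all $j\ge0$ and all $s\le b$,*
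$$\frac{w_j(s)}{v_j(s)}\le(1+\delta)\,\frac{1+\mu_{j+1}}{\mu_j}.$$

BL require this for all $b$ and $s\in[0,b)$. That is the same condition, because the left side depends on $(b,s)$ only through $y$ and is right-continuous in $y$.

The next condition matters only for signed increments. **If $Z\ge0$, it holds for every $a$, with $c=0$.**

**Condition 2** *For some $c\ge0$ and all $y\ge a$, we have $\mathbb P(Z\ge-c)\,\overline F(y+c)\ge\frac34\overline F(y)$.*

**Lemma 2** *For each $\delta\in(0,\varepsilon]$, Conditions 1 and 2 hold for all sufficiently large $a$.*

**Proof.** Bound $v_{j+1}(s+Z)$ by $1$ if $Z>y$, and by $\mu_{j+1}\overline F(y-Z)$ otherwise. This gives
$$w_j(s)\le\overline F(y)+\mu_{j+1}\,\mathbb P(Z+Z'>y,\ Z\le y).$$
The last probability is at most $\mathbb P(Z_++Z'_+>y)-\overline F(y)$, which is at most $(1+\delta)\overline F(y)$ for large $y$ by Definition 1. Also $v_j(s)=\mu_j\overline F(y)$ as soon as $\mu^*\overline F(a)\le1$. Condition 1 follows.

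For Condition 2, choose $c\ge0$ with $\mathbb P(Z\ge-c)>3/4$. Then use the fact that subexponential tails satisfy $\overline F(y+c)\sim\overline F(y)$ for fixed $c$ (Embrechts, Klüppelberg and Mikosch (1997), Lemma 1.3.5(a)). ■

## 4 Pathwise bound for subexponential increments

For $Z\ge0$ the following is Theorem 2 of BL, with the same sampler, admissible shifts, estimator and running-time constants.

**Theorem 1** *Let $Z$ be subexponential, let $M$ satisfy Assumption 1, and let $a$ satisfy Condition 1.*

*i) If Condition 2 holds, as it always does when $Z\ge0$, then for all $k\ge0$ and $x\le b$,*
$$\mathbb E^{\mathbb Q}e^{\delta^*T}\le2e^{\delta^*k}.$$

*ii) With or without Condition 2, for each $k$ there is a constant $C_k$ such that*
$$\mathbb E^{\mathbb Q}L^2\le C_k\,u_k(x)^2\qquad\text{for all }b\text{ and all }x\le b.$$
*Hence $LJ$ is strongly efficient for $u_k(x)$, and $L$ is strongly efficient for $\mathbb P(T\le M)$. When $Z\ge0$, $L$ itself is strongly efficient for $u_k(x)$, and in particular for $u(b)$.*

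**Proof.** i) Suppose $S_j=s\le b$. An increment $z>y+c$ crosses $b$, and for such $z$ we have $v_{j+1}(s+z)\ge\overline F(y-z)\ge\mathbb P(Z\ge-c)$. Since $v_j(s)\le\mu_j\overline F(y)$, Condition 1 gives $w_j(s)\le(1+\varepsilon)(1+\mu^*)\overline F(y)$. By (1) and Condition 2, the next step therefore crosses $b$ with probability at least
$$\frac{\mathbb P(Z\ge-c)\,\overline F(y+c)}{w_j(s)}\ \ge\ \frac{3/4}{(1+\varepsilon)(1+\mu^*)}\ =\ \frac{9\varepsilon}{2(1+\varepsilon)}\ \ge\ 4\varepsilon.$$
So $T-k$ is stochastically dominated by a geometric variable on $\{1,2,\dots\}$ with success probability $4\varepsilon$. As $(1+\varepsilon)^{-2}\ge1-2\varepsilon$,
$$\mathbb E^{\mathbb Q}(1+\varepsilon)^{2(T-k)}\le\frac{4\varepsilon}{(1+\varepsilon)^{-2}-1+4\varepsilon}\le2.\tag{5}$$

ii) On $\{T<\infty\}$, write $\overline F_M(T)=\overline F_M(k)\lambda_k\cdots\lambda_{T-1}$ and regroup (2) as
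$$L=\overline F_M(k)\,\frac{v_k(x)}{v_T(S_T)}\prod_{j=k}^{T-1}\frac{\lambda_jw_j(S_j)}{v_j(S_j)}.\tag{6}$$
Because $\lambda_j(1+\mu_{j+1})\le1+\lambda_j\mu_{j+1}=\mu_j$, Condition 1 bounds each factor of the product by $1+\varepsilon$. Because $S_T>b$, we have $v_T(S_T)\ge\overline F(a)$. By (4), $v_k(x)\le\mu_k\overline F(b-x)\le\mu_ku_k(x)/\gamma_k$. Thus, on every path,
$$L\le B_k(a)\,u_k(x)\,(1+\varepsilon)^{T-k},\qquad B_k(a)=\frac{\mu_k\overline F_M(k)}{\gamma_k\overline F(a)}.\tag{7}$$
Under Condition 2, square (7) and apply (5). This proves ii) with $C_k=2B_k(a)^2$.

If Condition 2 fails, use Lemma 2 to choose a shift $a'$ that satisfies both conditions, with sampler $\mathbb Q'$ and estimator $L'$. Apply (3) with $g=L$ to each of the two samplers, then (7) to each estimator, and then (5) to $\mathbb Q'$:
$$\mathbb E^{\mathbb Q}L^2=\mathbb E^{\mathbb Q'}[L'L]\le2B_k(a)B_k(a')\,u_k(x)^2.$$
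The statements on strong efficiency follow from (4) and $J\le1$. ■

For large shifts, even (5) is not needed for strong efficiency.

**Corollary 1** *In the setting of Theorem 1, suppose that Condition 1 holds with $\delta\le(1-\lambda)/\mu^*$, as it does for all large $a$. Then, on every path,*
$$L\le(1+\delta)^{j_0}B_k(a)\,u_k(x).$$

**Proof.** For $j\ge j_0$ we have $\lambda_j(1+\mu_{j+1})/\mu_j=1-(1-\lambda_j)/\mu_j\le1-\delta$. The corresponding factors of the product in (6) are at most $(1+\delta)(1-\delta)\le1$. At most $j_0$ other factors occur, and each is at most $1+\delta$. ■

## 5 Algorithm and examples

One replication for $u(b)$ runs as follows.

**Algorithm 1**

STEP 0: Choose $a$ satisfying Conditions 1 and 2. Set $j\leftarrow0$, $s\leftarrow0$, $R\leftarrow1$.

STEP 1: While $s\le b$, draw $z$ from (1) and set, in this order, $R\leftarrow R\,w_j(s)/v_{j+1}(s+z)$, $s\leftarrow s+z$, $j\leftarrow j+1$.

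STEP 2: Draw $N$ from the law of $M$ given $M\ge j$, and add $N-j$ independent copies of $Z$ to $s$.

STEP 3: Return $\overline F_M(j)\,R\,I(s>b)$.

STEP 2 uses at most $\mu^*-1$ increments on average. It can be omitted when $Z\ge0$, which leaves the sampler and estimator of BL.

BL state their theorem for real-valued increments, without $J$ and without Condition 2. Their proof uses non-negativity twice: in the boundary condition following their display (2), and in their display (19). The next two examples show that neither of our amendments can simply be dropped.

**Example 1 (The factor $J$)** Suppose $\mathbb P(Z<0)>0$, and take $k=x=0$. Under Assumption 1, $M$ is unbounded. So with positive probability the first increment crosses $b$ and later negative increments bring $S_M$ back below $b$. By (4),
$$\mathbb E^{\mathbb Q}L-u(b)=\mathbb P(T\le M,\ S_M\le b)>0.$$
Thus $L$ alone is biased for $u(b)$ at every $b>0$.

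**Example 2 (Condition 2)** Take $\overline F_M(j)=2^{-j}$, so that $\mu_j=\mu^*=2$. Let $a=1$ and $k=x=0$. Let $Y,Y'$ be independent and positive, with the regularly varying tail
$$\overline G(t)=(1-\theta)e^{-t}+\frac{\theta}{1+t},\qquad t\ge0,$$
where $0<\theta<1$. Put $A=\sup_{t\ge0}\mathbb P(Y+Y'>t)/\overline G(t)\in[1,\infty)$ and $\eta=\varepsilon/A$. Let $Z$ equal $Y$ with probability $\eta$, and $-K$ otherwise, where $K>0$. Then $Z$ is subexponential.

For $s\le b$ we have $v_j(s)=2\eta\overline G(y)$. Separating the cases $Z=-K$, $Z>y+K$ and $0<Z\le y+K$ gives
$$w_j(s)=(3-2\eta)\,\eta\,\overline G(y+K)+2\eta^2\,\mathbb P(Y+Y'>y,\ Y\le y+K)\le(3+2\varepsilon)\,\eta\,\overline G(y).$$
Hence Condition 1 holds with $\delta=\varepsilon$, for all $\theta$ and $K$.

As $K\nearrow\infty$, the first term vanishes, and the increment law (1) converges in total variation to the law of $Y$ given $Y+Y'>y$. As $\theta\searrow0$, that law converges in total variation to the density $\min(1,e^{y-z})/(1+y)$ on $z>0$.

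In this limiting chain, $1+y$ starts at $b+2$ and is multiplied at each step by an independent uniform variable on $(0,1)$, until it falls below $2$ at time $T$. So $T-1$ is Poisson with mean $\log(1+b/2)$, and we may fix $b$ so large that $e^{\delta^*T}$ has mean greater than $2$.

Convergence of the increment laws implies convergence of $\mathbb Q(T=n)$ for each $n$. By Fatou's lemma, $\mathbb E^{\mathbb Q}e^{\delta^*T}>2$ if we take $\theta$ small and then $K$ large. Part i) therefore fails under Condition 1 alone.
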